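# A Sharp Limit on Boundary Control of a Parabolic-Elliptic Chemotaxis System with Slow Chemical Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control of the one-dimensional parabolic-elliptic Keller–Segel system through the cell flux at one endpoint is considered. If $\gamma\ge0$ is the decay rate of the chemical, the uniform state of mass $M$ loses stability at $M^*=\gamma+\pi^2$. Outside a discrete set of masses, one input gives local exact controllability, whether or not the state is stable. The global situation is different. For $\gamma$ below an absolute constant, a uniform state can be reached from every nonnegative density, along nonnegative densities, if and only if $M<M^*$. For these $\gamma$, no controller that keeps the density nonnegative can globally stabilize an unstable uniform state. The obstruction is a convex set, defined by a family of Sturm–Liouville operators, that a nonnegative density cannot leave under any input in any time. For arbitrary $\gamma$, we prove global controllability below $M^*$, and the obstruction for trajectories that remain close to $M^*$.

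## 1 Introduction

Parabolic equations coupled to elliptic equations describe a diffusing quantity that interacts with a rapidly adjusting field. A basic example is chemotaxis, in which cells move up the gradient of a chemical that they produce [11, 13]. Above a threshold mass the coupling destabilizes the uniform distribution, and the cells aggregate. It is natural to ask whether one boundary actuator can remove this instability.

Motivated in part by chemotaxis, Alalabi and Morris [2] stabilized a linear parabolic-elliptic system with one Neumann input on the parabolic state. Their design restricts the size of the coupling. They asked for weaker conditions and proposed nonlinear systems as a next step. Designs for classes of semilinear systems appear in [9, 12]. For chemotaxis models, local controllability has been proved with interior controls [6, 10], and near zero with a boundary control [3]. Tao and Yang [19] obtained global controllability of a chemotaxis–fluid system with nonnegative states. They control the cells, the chemical and the fluid.

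For one-dimensional semilinear heat equations, one boundary input moves the state along any path of steady states, stable or not [7]. Positivity can be retained under suitable hypotheses [16]. The uniform states of the Keller–Segel system form such a path, and almost all of them are locally controllable (Theorem 4). This suggests that almost all of them can be globally stabilized.

The main contribution of this paper is to show that this is false, and to locate the exact limit. Suppose that the decay rate $\gamma$ of the chemical is below an absolute constant $\gamma_0$. This covers the Jäger–Luckhaus model $\gamma=0$, and the usual model on short intervals. If the initial density is bounded by a constant smaller than $\gamma+\pi^2$, then every nonnegative controlled solution satisfies
$$\int_0^1(1+\cos\pi x)\,w(x,t)\,dx<\gamma+\pi^2\qquad\text{for all }t\ge0 .$$
The actuator is at $x=1$. No bound is imposed on the input, the total mass or the time. The constant is the linear instability threshold, and it is optimal.

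Two further results hold for every $\gamma\ge0$. Each uniform state of mass $0<M<\gamma+\pi^2$ can be reached exactly from every continuous nonnegative density. Also, the threshold cannot be crossed from a uniform state below it by a trajectory that stays near the threshold state.

The closest earlier obstructions are of two kinds. Quadratic terms can prevent local controllability in small time [4, 14], and for a Burgers system in any finite time [15]. Those results concern small controls, and Section 4 follows their idea of a signed quadratic drift. Global obstructions have been derived from comparison with barriers, for bistable equations with bounded controls [17] and for Burgers' equation [18]. Here the drift is nonlocal and the input is unbounded. We instead follow the principal eigenvalues of a family of operators whose potential is the density. To our knowledge, the threshold theorem and this invariant set are new. The positive results use established tools: the moment method [8], a quadratic iteration as in [1], and the staircase method [7, 16].

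Section 2 describes the system and its linearization. Section 3 constructs the controls. The local obstruction is proved in Section 4 and the global one in Section 5, which ends with the main result, Theorem 15. Open questions are discussed in Section 6.

## 2 Well-posedness and stability of the system

We consider, for $x\in[0,1]$ and $t\ge0$,
$$w_t=(w_x-wv_x)_x,\tag{1}$$
$$0=v_{xx}-\gamma v+w-m(t),\tag{2}$$
$$w_x(0,t)=0,\qquad w_x(1,t)=u(t),\tag{3}$$
$$v_x(0,t)=v_x(1,t)=0,\tag{4}$$
where $\gamma\ge0$ and $m(t)=\int_0^1w\,dx$. For $\gamma>0$ the term $m(t)$ only shifts $v$ by a constant, so this is the usual Keller–Segel system. The model with unit coefficients on an interval of length $L$ corresponds to $\gamma=L^2$. Unmarked norms are $L^2(0,1)$ norms.

Let $\sigma(x)=\sinh(\sqrt\gamma x)/\sinh\sqrt\gamma$, with $\sigma(x)=x$ if $\gamma=0$. Let $G$ be the inverse of $\gamma-\partial_{xx}$ with Dirichlet conditions. Solving (2) and (4) gives
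$$v_x=V[w]:=m\sigma-\Phi+\gamma G\Phi,\qquad \Phi(x)=\int_0^xw.\tag{5}$$
For $w\ge0$, both $\Phi$ and $m\sigma+\gamma G\Phi$ take values in $[0,m]$. By linearity, $|V[w]|\le\|w\|_{L^1}$ for every $w$. Also,
$$V[\cos k\pi x]=-f_k\sin k\pi x,\qquad f_0=0,\quad f_k=\frac{k\pi}{\gamma+k^2\pi^2}.$$

**Theorem 1.** *Let $w_0\in C[0,1]$, and let $u$ be bounded or given by $u=-w(1,t)$. Then (1)–(4) has a unique local continuous solution, which lies in $L^2(0,T;H^1)$. It continues as long as $\|w\|_{L^1}$ stays bounded. If $w_0\ge0$, and $u\ge0$ or $u=-w(1,t)$, then $w\ge0$.*

**Proof.** The argument is standard. The Neumann heat semigroup maps a bounded flux, in the interior or at the boundary, to a continuous function of size $O(t^{-1/2})$. Duhamel's formula is therefore a contraction for small times. A bound on $\|w\|_{L^1}$ bounds $V[w]$, so (1) is a linear equation with bounded drift. This gives continuation and the energy estimate. Testing with the negative part of $w$ gives positivity. □

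The obstructions will hold for a larger class of solutions. A *trajectory* is a function $w\in C([0,T];L^2(0,1))$ such that
$$\frac d{dt}\int_0^1w\varphi=D(w,\varphi):=\int_0^1w\,(\varphi''+V[w]\varphi')\tag{6}$$
for all $\varphi\in H^2$ with $\varphi'(0)=\varphi(1)=\varphi'(1)=0$. No condition is placed on $w$ at $x=1$. Thus Neumann, Dirichlet and Robin actuation are all included, in open or closed loop.

Every constant $M>0$ is a steady state. The linearization there is $z_t=z_{xx}-M(V[z])_x$. For $\gamma>0$ this is the system of [2] with $\rho=-M$, $\alpha=-\gamma M$ and $\beta=1$.

**Lemma 2.** *The eigenvalues of the linearization are*
$$\lambda_k=k\pi(Mf_k-k\pi),\qquad k=0,1,\dots$$
*One of them is positive if and only if $M>M^*:=\gamma+\pi^2$. They are distinct unless $M$ belongs to*
$$\mathcal C=\{\gamma+k^2\pi^2:k\ge1\}\cup\{\gamma^{-1}(\gamma+j^2\pi^2)(\gamma+k^2\pi^2):1\le j<k\}.$$
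*The second set is omitted if $\gamma=0$. The set $\mathcal C$ is discrete, and $\min\mathcal C=M^*$.*

**Proof.** The eigenfunctions are $\cos k\pi x$. The rest follows by solving $\lambda_k>0$ and $\lambda_j=\lambda_k$. □

## 3 Stabilization below the threshold

We use the following known estimate.

**Lemma 3** ([5]; see also [8]). *Suppose that $1\le a_0<a_1<\cdots$ and $\sqrt{a_{k+1}}-\sqrt{a_k}\ge\kappa>0$. For $0<T\le1$ there are $g_k\in L^2(0,T)$ with*
$$\int_0^Tg_k(t)e^{-a_jt}dt=\delta_{jk},\qquad \|g_k\|_{L^2(0,T)}\le Ce^{C\sqrt{a_k}+C/T},$$
*where $C$ depends only on $\kappa$.*

**Theorem 4.** *Let $\gamma\ge0$, $0<M\notin\mathcal C$ and $0<T\le1$. There are $\varepsilon,C>0$, locally uniform in $M$, with the following property. If $w_0\in C[0,1]$ and $\|w_0-M\|_\infty\le\varepsilon$, then some bounded control gives $w(T)=M$ and*
$$\|w(t)-M\|_\infty\le C\|w_0-M\|_\infty,\qquad 0\le t\le T.$$

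**Proof.** Let $z=w-M$ and $z_k=\int z\cos k\pi x$. The linearized system is $\dot z_k=\lambda_kz_k+(-1)^ku$.

For large $c$, the numbers $c-\lambda_k=k^2\pi^2+O(1)$ satisfy Lemma 3 after reordering, with $\kappa$ locally uniform in $M$. Take the biorthogonal family on $(0,T/2)$, convolve it with $1_{(0,T/2)}$, multiply by $e^{-ct}$ and renormalize. This gives a family $g_k$ biorthogonal to $e^{\lambda_jt}$ on $(0,T)$, with $\|g_k\|_\infty\le e^{Ck+C/T}$. The input
$$u(t)=-\sum_k(-1)^ke^{\lambda_kT}z_k(0)\,g_k(T-t)\tag{7}$$
steers the linearized system to zero, and $\|u\|_\infty\le e^{C/T}\|z(0)\|_\infty$.

Apply (7) to (1)–(4). The omitted flux $zV[z]$ is quadratic. By Duhamel's formula there is $C_1$ such that, with $K=e^{C_1/T}$,
$$\sup_t\|z(t)\|_\infty\le K\|z(0)\|_\infty,\qquad \|z(T)\|_\infty\le K\|z(0)\|_\infty^2$$
whenever $K\|z(0)\|_\infty\le1$.

Repeat this on successive intervals of lengths $T/(j(j+1))$, $j\ge1$. The errors $\varepsilon_j$ at the start of these intervals satisfy $\varepsilon_{j+1}\le K^{j(j+1)}\varepsilon_j^2$. Since $\sum2^{-j}j(j+1)<\infty$, we get $\varepsilon_j\le(C_2\varepsilon_1)^{2^{j-1}}$. For small $\varepsilon_1$, the numbers $K^{j(j+1)}\varepsilon_j$ are $O(\varepsilon_1)$ and tend to zero. Hence every step is admissible and $z(T)=0$. □

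**Theorem 5.** *Let $\gamma\ge0$ and $0<M<M^*$. Every nonnegative $w_0\in C[0,1]$ can be steered exactly to $M$ in finite time by a bounded control, with $w\ge0$ throughout.*

**Proof.** We first bring the mass to $1$. If $m_0=m(0)<1$, use $u=1$. If $m_0>1$, use $u=-w(1,t)$, so that $m$ is nonincreasing and $|V[w]|\le m_0$. Define $\eta>0$ by $\eta'=(1-e^{m_0x})/m_0$ and $\eta(1)=-\eta'(1)$. Then
$$\frac d{dt}\int w\eta=\int w(\eta''+V[w]\eta')\le-\int w .$$
The mass decays exponentially, so it reaches $1$ in finite time.

Next set $u=0$ and $z=w-1$. We have $\|V[z]\|_\infty\le1$, $\|V[z]\|\le\|z\|/\pi$ and $\|z\|\le\|z_x\|/\pi$. Therefore
$$\tfrac12\tfrac d{dt}\|z\|^2=-\|z_x\|^2+\int(1+z)V[z]z_x\le-(1-\pi^{-1}-\pi^{-2})\|z_x\|^2 .$$
Thus $\|z\|_\infty\le\|z_x\|$ is arbitrarily small at suitable times. Theorem 4 then steers $w$ to $1$ through positive states.

The segment between $1$ and $M$ does not meet $\mathcal C$. Divide it into small steps and apply Theorem 4 to each. The constants are uniform on the segment. For small enough steps the solution stays as close to the segment as desired, and so it is positive. □

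Each stage is a feedback law: a constant flux, a Robin law, or the sampled law (7). Initial states near $M$ need only Theorem 4, and so they remain near $M$.

## 4 Obstruction near the threshold

The staircase cannot be continued through $M^*$. From now on $\omega=\pi/2$ and $\omega_k=(2k+1)\omega$.

**Theorem 6.** *For every $\gamma\ge0$ there is $\varepsilon>0$ with the following property. Let $w$ be a trajectory, of any sign and duration, that starts from a constant $M_0<M^*$ and satisfies $\|w(t)-M^*\|_{L^1}\le\varepsilon$ throughout. Then, for all $t$,*
$$\int_0^1(1+\cos\pi x)\,w(x,t)\,dx<M^*.\tag{8}$$

**Proof.** Use the variable $y=1-x$, which preserves the form of $D$. Set $z=w-M^*$, $z_k=\int z\cos k\pi y$ and $d_k=z_k-z_{k+1}$. Then $d_k=\int z\varphi_k$, where $\varphi_k=2\sin\omega y\,\sin\omega_ky$ is admissible in (6). Hence
$$\dot d_k=\lambda_kz_k-\lambda_{k+1}z_{k+1}+\int zV[z]\varphi_k',\qquad \sum_{k\ge0}d_k^2=2\|z\sin\omega y\|^2 .$$
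Here $0=\lambda_0=\lambda_1>\lambda_2>\cdots$. Expanding $V[z]$ gives
$$\dot d_0=-\pi\sum_{k\ge1}f_kz_k(z_{k-1}-z_{k+1})=-\pi\sum_{k\ge0}d_k(f_kz_k+f_{k+1}z_{k+1}).$$
Define
$$Z=d_0+\frac12\sum_{k\ge1}\rho_kd_k^2,\qquad \rho_k=\frac{\pi(f_k+f_{k+1})}{\lambda_k-\lambda_{k+1}}>0 .$$
Since $\rho_k\sim(k\pi)^{-2}$, the series can be differentiated term by term. The choice of $\rho_k$ yields
$$\dot Z=-\pi f_1z_1d_0-\sum_{k\ge1}(\pi f_k+\rho_k|\lambda_k|)d_k^2+\int zV[z]\,(h\sin\omega y)',$$
where $h=2\sum_{k\ge1}\rho_kd_k\sin\omega_ky$.

The coefficients $\pi f_k+\rho_k|\lambda_k|$ are positive and tend to $1$. Moreover $h(0)=0$ and $\|h\|_{C^1}\le C(\sum d_k^2)^{1/2}$, so
$$|(h\sin\omega y)'|\le C\Big(\sum d_k^2\Big)^{1/2}\sin\omega y .$$
The last integral in $\dot Z$ is therefore at most $C\varepsilon\sum_{k\ge0}d_k^2$. Finally, $|z_1|,|d_0|\le2\varepsilon$ and $|d_0|\le|Z|+C\sum_{k\ge1}d_k^2$. For small $\varepsilon$ these bounds give $\dot Z\le|Z|$.

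Since $Z(0)=M_0-M^*<0$, we have $d_0\le Z<0$ at all times. This is (8). □

## 5 Obstruction for controls of any size

Theorem 6 leaves open the possibility of crossing the threshold by a large excursion. We now exclude this for small $\gamma$. In this section $\gamma$ is below a sufficiently small absolute constant $\gamma_0>0$. The constants $c,C>0$ and those in $O(\cdot)$ are absolute. Taking $\gamma=0$ removes all error terms.

The idea is easiest to see when $\gamma=0$. Suppose that $\psi>0$ solves $2\psi''=(\pi^2/2-w)\psi$ with $\psi'(0)=\psi(1)=0$. Integration by parts gives
$$D(w,\psi^2)=-\int(w-\pi^2)^2\psi^2+(m-\pi^2)\int(w-\pi^2)\psi^2 .$$
The first term tends to preserve positivity of $-2\partial_{xx}+\pi^2/2-w$. The second can be made large by the input, through $m$. We remove it by transporting the operator along the field $\sigma$ that multiplies $m$ in (5), and using all the transported operators together.

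### 5.1 A family of Sturm–Liouville operators

Let $\psi_0=\cos\omega x$ and $n=\pi^2\sigma+\pi\sigma'\sin\pi x$. Define
$$p=1+\frac{\gamma\sigma(1+\cos\pi x)}{n},\qquad q=M^*+\frac{2(p\psi_0')'}{\psi_0}.$$
Then $p\ge1$, $p(1)=1$ and $p'(1)=0$, so both functions are smooth on $[0,1]$. Also $p=1+O(\gamma)$ in $C^3$, and $q=2\omega^2+O(\gamma)$ in $C^1$. Extend $p$ and $q$ to $[1,\infty)$ by their values at $1$. Put
$$\omega_*^2=q(1)/2,\qquad \bar\omega^2=\max(pq)/2 .$$
Thus $\omega_*\le\bar\omega$, and both equal $\omega+O(\gamma)$.

For $a\in C^1[0,1]$, introduce the quadratic forms
$$N_a(\Psi)=\int_0^1\big[2(a'p-ap')\Psi'^2-(aq)'\Psi^2\big],\qquad N=N_\sigma .$$
The same letters denote the associated symmetric bilinear forms.

**Lemma 7.** *For $g\in H^1(0,1)$, $N(\psi_0,g)=-\pi\sigma'(1)g(1)$. If $g(1)=0$, then $N(g)\ge0$, with equality only for multiples of $\psi_0$.*

**Proof.** Using $\sigma''=\gamma\sigma$ and the definition of $q$,
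$$2\psi_0\big[2((\sigma'p-\sigma p')\psi_0')'+(\sigma q)'\psi_0\big]=M^*\sigma'(1+\cos\pi x)-(pn)' .$$
The right side vanishes by the definition of $p$. Integration by parts proves the first claim. When $g(1)=0$, it also gives
$$N(g)=2\int_0^1(\sigma'p-\sigma p')\psi_0^2\big((g/\psi_0)'\big)^2 ,$$
and $\sigma'p-\sigma p'>0$. □

Let $b=\sigma$ on $[0,1]$ and $b=1$ on $[1,\infty)$. For $s\ge0$, let $\xi=\xi_s(x)$ solve $\partial_s\xi=b(\xi)$ with $\xi_0=x$. This flow maps $[0,1]$ onto $[0,\ell]$, where $\ell=1+s$. Its Jacobian
$$J=\partial_x\xi=b(\xi)/\sigma(x)\ge1$$
is Lipschitz in $x$. For $\psi\in H^1(0,1)$ with $\psi(1)=0$, write $\psi(x)=\Psi(\xi)$ and set
$$F_s(\psi)=\int_0^\ell(2p\Psi'^2+q\Psi^2)\,d\xi=\int_0^1\Big(\frac{2p(\xi)}J\psi_x^2+q(\xi)J\psi^2\Big)dx .$$
Since $\partial_sJ=b'(\xi)J$, differentiation at fixed $\psi$ gives
$$\partial_sF_s(\psi)=-N(\Psi).\tag{9}$$
Define
$$\Lambda(w,s)=\max_{\psi\ne0}\frac{\int_0^1w\psi^2}{F_s(\psi)},\qquad \mathcal K=\{w\in L^2:\ w\ge0,\ \Lambda(w,s)<1\text{ for all }s\ge0\}.$$
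For $w\ge0$, the function $\Lambda$ is continuous in $(w,s)$, and convex and nondecreasing in $w$. We will prove that $\mathcal K$ is invariant.

### 5.2 Estimates at a point of contact

Let $0\le w\in L^2$ and $s>0$, and define $W$ by $W\,d\xi=w\,dx$. Throughout this subsection, $\Psi\in H^2(0,\ell)$ is positive on $[0,\ell)$ and satisfies
$$2(p\Psi')'=(q-W)\Psi,\qquad \Psi'(0)=\Psi(\ell)=0,\qquad N(\Psi)=0.\tag{10}$$
The aim is to show that $D(w,\psi^2)\le0$. Primes denote $\xi$-derivatives. We use the functions
$$\phi=\Psi^2,\qquad r=-\frac{p\Psi'}\Psi,\qquad \zeta=W-M^*,\qquad \Phi(\xi)=\int_0^\xi W,$$
$$H=2p\Psi'^2-q\phi,\qquad \bar H=2\phi(r^2-\bar\omega^2),\qquad \bar W=W+\frac{2\bar\omega^2}p-q,$$
and the numbers
$$A=\Psi(0),\qquad P=\Psi(1),\qquad R=r(1),\qquad B=-\phi'(1)=2RP^2,$$
$$X=\|\zeta\Psi\|_{L^2(0,1)},\qquad \theta=1/J|_{\xi=1},\qquad \delta=1-\theta .$$
Note that $W\le\bar W\le W+C\gamma$. Equation (10) gives
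$$pr'=r^2-\bar\omega^2+\tfrac12p\bar W,\qquad \bar H'=2r\phi\bar W,\qquad \Phi=2r+\int_0^\xi\Big(q-\frac{2r^2}p\Big).\tag{11}$$
It also gives, for $a(0)=0$,
$$H'=-W\phi'-2p'\Psi'^2-q'\phi,\qquad \int_0^1aW\phi'=N_a(\Psi)-a(1)H(1).\tag{12}$$
Finally,
$$J'/J=\big(b'(\xi)-\sigma'(x)\big)/b(\xi),\qquad J(\ell)=1 .\tag{13}$$
With $\bar\nu=\sigma'(1)=1+O(\gamma)$, this implies
$$1-1/J\le\log J\le\bar\nu(\ell-\xi)\ \text{ on }[1,\ell],\qquad \delta\le\bar\nu s.\tag{14}$$

**Lemma 8.** *On $[0,1]$,*
$$\Psi\le CA,\qquad \|\Psi'\|_{L^1(0,1)}\le CA,\qquad (1-\xi)(A+|\Psi'|)\le C\Psi.\tag{15}$$
*On $[1,\ell)$,*
$$\omega_*<r\le\omega_*+\frac1{\ell-\xi},\qquad 0<H\le\frac{|\phi'|}{\ell-\xi},\qquad \Phi\le\max q+2r.\tag{16}$$

**Proof.** By (11), $pr'\ge r^2-\bar\omega^2$. Since $r(0)=0$ and $r$ is finite on $[0,1]$, comparison gives
$$-\bar\omega\tanh\bar\omega\xi\le r\le\bar\omega\coth\bar\omega\tau,\qquad \tau=\int_\xi^1\frac{d\xi'}{p}.$$
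The lower bound gives $\Psi'\le C\Psi$, and hence the first two claims of (15). The upper bound shows that $\Psi/\sinh\bar\omega\tau$ is nondecreasing. Together they give the third claim.

We next prove that $R>\omega_*$. Suppose not, and normalize $A=1$. The lower bound on $r$ then gives $|R|\le\omega_*$, so $H(1)\le0$. The inequality $r>\bar\omega$ persists once it holds. Hence $|r|\le\bar\omega$, $\bar H\le0$ and $c\le\Psi\le C$ on $[0,1]$. From $N(\Psi)=0$ we get $\int_0^1|\bar H|=O(\gamma)$.

Let $a$ be the last point of $[0,1]$ at which $r\le0$. Comparison from both ends of $[0,a]$ gives $|r|\le\bar\omega\tanh\bar\omega$ there, so $|\bar H|\ge c$ on $[0,a]$. Consequently $a=O(\gamma)$, $r(a)=0$, and $\Phi(a)\le Ca$ by (11).

On $[a,1]$ the function $\bar H$ is nondecreasing. Thus $\bar H(1)\ge-C\gamma$, while $\bar H(a)\le-c$. By (11), $\int_a^1r\phi W\ge c$. Now (12) gives
$$H(1)=\int_0^1\frac{2\sigma r\phi W}p>ca-Ca^2\ge0,$$
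a contradiction.

On $[1,\ell)$ we have $r'=r^2-\omega_*^2+W/2$. Therefore $\omega_*<r\le\omega_*\coth\omega_*(\ell-\xi)$, and
$$\frac H{|\phi'|}=r-\frac{\omega_*^2}r\le\frac{2\omega_*}{\sinh2\omega_*(\ell-\xi)}\le\frac1{\ell-\xi}.$$
The bound on $\Phi$ follows from (11), because $q-2r^2<0$ on this interval. □

The next lemma bounds the dissipation $X^2$ from below.

**Lemma 9.** *The function $\Psi_1=\Psi-A\psi_0$ satisfies $\|\Psi_1\|_{H^2(0,1)}\le CX$. Moreover,*
$$A\le C(RP+X),\qquad X^2\ge25B,\qquad X^2\ge(46-94/R)B .$$

**Proof.** The function $\Psi_1$ has zero Cauchy data at $0$ and solves
$$2(p\Psi_1')'-(q-M^*)\Psi_1=-\zeta\Psi .$$
This gives the $H^2$ bound. Hence $P=O(X)$ and $\omega A=RP+O(X)$. In particular, $AP\le C(B+X^2)$.

Let $N^0(\Psi)=2\int_0^1(\Psi'^2-\omega^2\Psi^2)$. The form $N-N^0$ is $O(\gamma)$ on $H^1$. By Lemma 7, $(N-N^0)(\psi_0,g)=O(\gamma)g(1)$. Since $N(\Psi)=0$,
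$$N^0(\Psi)=O(\gamma)(AP+X^2)=O(\gamma)(B+X^2).\tag{17}$$

On $[0,1]$, write $\Psi=P\xi\sin\omega\xi+g$. Then $g'(0)=g(1)=0$, so $g=\sum_{k\ge0}g_k\sqrt2\cos\omega_k\xi$ in $H^2$. Put
$$U=\sum_{k\ge1}(\omega_k^2-\omega^2)^2g_k^2,\qquad \Sigma=\sum_{k\ge1}(\omega_k^2-\omega^2)g_k^2,\qquad L=-\sqrt2\sum_{k\ge1}(-1)^k\omega_kg_k .$$
The equation for $\Psi_1$ gives
$$4U+2\pi^2P^2=4\|\Psi''+\omega^2\Psi\|^2=(1+O(\gamma))X^2.\tag{18}$$
Direct calculation gives
$$\tfrac12N^0(\Psi)=\tfrac12P^2-2\sqrt2\,\omega Pg_0+\Sigma,\qquad B=-2P(P-\sqrt2\,\omega g_0+L).$$
Adding these eliminates $g_0$:
$$B+\tfrac12N^0(\Psi)=\Sigma-2PL-\tfrac32P^2 .$$
Since $\omega_k^2-\omega^2=\pi^2k(k+1)$, we have $\Sigma\le U/(2\pi^2)$. By the Cauchy–Schwarz inequality,
$$L^2\le\frac U{2\pi^2}\sum_{k\ge1}\Big(\frac1k+\frac1{k+1}\Big)^2=\Big(\frac16+\frac1{2\pi^2}\Big)U .$$
Use $2|PL|\le L^2/\tau+\tau P^2$ with $\tau=2$ and with $\tau=6$. Up to the error (17), the results are
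$$25B\le3.984\,U+12.5P^2,\qquad 46B-188P^2\le3.997\,U+19P^2 .$$
Each right side is at most $0.9993$ times the left side of (18). The errors are absorbed for small $\gamma$, and $188P^2=94B/R$. □

The terms of unfavorable sign will be collected in
$$I=B\Phi(1)+\delta\int_0^1W\max(\bar H,0) .$$

**Lemma 10.** *We have $I\le(8.1+2.67R)B$ and $I\le22.9B+2.83X\sqrt B$. In particular, $B\Phi(1)\le CX^2$.*

**Proof.** Let $a$ be the last point of $[0,1]$ at which $r\le\bar\omega$. Then $\bar H\le0$ on $[0,a]$, and (11) gives
$$\Phi(a)\le\pi+\tfrac12\pi^2a+C\gamma .$$
Both bounds follow if $a=1$.

Suppose that $a<1$. On $[a,1]$, the functions $r$ and $\bar H$ are nondecreasing and $\Psi$ is decreasing. The function $h=(\bar H/\bar H(1))^{1/2}$ rises from $0$ to $1$. By (14) and (16), $\delta\bar H(1)\le\delta H(1)\le\bar\nu B$. Hence
$$I\le\bar\nu B\Big(\Phi(a)+\int_a^1(1+h^2)\bar W\Big).\tag{19}$$
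By (11), $\bar W=\kappa h'$, where
$$\kappa=\frac{\sqrt{2\bar H(1)}}{\Psi}\sqrt{1-\bar\omega^2/r^2}$$
is nondecreasing and $\kappa(1)\le2R$. The integral in (19) is thus at most $8R/3$. This proves the first bound.

The function $1+h^2-2\sqrt h$ has mean zero over $0\le h\le1$. It changes sign once, from positive to negative. Since $\kappa$ is nondecreasing,
$$\int_a^1(1+h^2)\bar W\le2\int_a^1\sqrt h\,\bar W\le2(\pi^2+C\gamma)(1-a)+2X\Big(\int_a^1\frac h\phi\Big)^{1/2}.$$
From $r\le R$ we get $h\le r\Psi/(RP)$. Also $r/\Psi=p\,(1/\Psi)'$. Therefore
$$\int_a^1\frac h\phi\le\frac{\max p}{RP^2}=\frac{2\max p}B .$$
The second bound follows, since $\pi+2\pi^2<22.9$ and $2\sqrt2<2.83$. The last claim follows from Lemma 9. □

We now compute $D$. Let $E(\xi)\ge0$ be the last term of $V[w]$ in (5), evaluated at $x=x(\xi)$. Since $J\sigma(x)=b(\xi)$,
$$D(w,\psi^2)=\int_0^\ell W\big[J(J\phi')'+mb\phi'+J(E-\Phi)\phi'\big]d\xi .$$
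On $[1,\ell]$ we have $W\phi'=-H'$. Together with (12) and $N(\Psi)=0$, this gives $\int_0^\ell bW\phi'=-H(\ell)$. Integrating by parts,
$$-\int_1^\ell J\Phi W\phi'=mH(\ell)-J(1)\Phi(1)H(1)-\int_1^\ell(J\Phi)'H .$$
The two terms containing $m$ cancel. Also $E\phi'\le0$ on $[1,\ell]$. Hence $D(w,\psi^2)\le D_1+D_2$, where
$$D_1=\int_0^1W\big[J(J\phi')'+J(E-\Phi)\phi'\big]-J(1)\Phi(1)H(1),$$
$$D_2=\int_1^\ell\big[WJ(J\phi')'-(J\Phi)'H\big].$$
Set $j=\theta J$, so that $j(1)=1$.

**Lemma 11.** $\theta^2D_2\le\bar\nu B\Phi(1)+(5+7/R)B$.

**Proof.** On $[1,\ell]$ we have $j'=-\nu j$, where $\nu=\sigma'(x)=1+O(\gamma)$ and $\nu\le\bar\nu$. Also $\phi'=-2r\phi$ and $\phi''=H+(2q-W)\phi$. Thus
$$\theta^2D_2=\int_1^\ell j^2\big[W(2q-W)\phi+(1-J^{-1})WH+\nu W|\phi'|+\nu J^{-1}\Phi H\big].$$
By (14) and (16), the bracket is at most
$$W(2q-W)\phi+4\bar\nu rW\phi+\bar\nu\Phi H .$$
Integrating $(j^2\Phi\phi')'$, $(j^2\phi')'$ and $(j^2\phi)'$ over $[1,\ell]$ gives
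$$\int_1^\ell j^2\Phi H=B\Phi(1)+\int_1^\ell j^2\phi\,\big[2r(W-2\nu\Phi)+\Phi(W-2q)\big],$$
$$B=\int_1^\ell j^2\phi\,(2r^2+4\nu r+q-W),\qquad P^2=\int_1^\ell2j^2\phi\,(r+\nu).$$
Consequently
$$\theta^2D_2-\bar\nu B\Phi(1)-5B-14P^2\le\int_1^\ell j^2\phi\,\Gamma,$$
where
$$\Gamma=W(2q-W)+6\bar\nu rW+\bar\nu\Phi(W-2q-4\nu r)-5(2r^2+4\nu r+q-W)-28(r+\nu).$$
By (16), $r>3/2$ and $0\le\Phi\le\pi^2/2+2r+C\gamma$. Maximizing over $W$ gives
$$\Gamma\le\tfrac14(\pi^2+5+6r+\Phi)^2-\Phi(\pi^2+4r)-10r^2-48r-\tfrac52\pi^2-28+C\gamma r^2 .$$
The right side is convex in $\Phi$. Apart from $C\gamma r^2$, its values at $\Phi=0$ and $\Phi=\pi^2/2+2r$ are at most
$$2.7-3.3r-r^2\qquad\text{and}\qquad-3-8r-2r^2 .$$
Hence $\Gamma\le0$ for small $\gamma$. Finally, $14P^2=7B/R$. □

**Lemma 12.** $\theta^2D_1\le-X^2-\pi^2B+\delta\int_0^1W\bar H+C\gamma X^2$.

**Proof.** All integrals in this proof are over $[0,1]$ unless indicated.

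*Step 1: the expression without the change of variables.* Let
$$D_0=\int W\big[\phi''+(\gamma G\Phi-\Phi)\phi'\big]-\Phi(1)H(1)=\int W(\phi''+V[\zeta]\phi').$$
The second equality uses (5), (12) and $N(\Psi)=0$. We show that
$$D_0=-X^2-M^*B+O(\gamma X^2).\tag{20}$$
The kernel of $V$ is $\sigma+K_y-1_{(y,1)}$, where $K_y=\gamma G1_{(y,1)}$. The function $K_y$ vanishes at both endpoints, and $\|K_y\|_{C^1}\le C\gamma(1-y)$. By (10) and (12),
$$\phi''(y)+\int W\phi'\,(\sigma+K_y-1_{(y,1)})=-\frac{\zeta\phi}p(y)+Q_y(\Psi),\tag{21}$$
where $Q_y$ is the quadratic form
$$Q_y(\Psi)=\Big[2(1-p)\Psi'^2-\frac{2p'}p\Psi\Psi'+\Big(q+\frac{q-M^*}p\Big)\Psi^2\Big](y)+N_{K_y}(\Psi)+\int_y^1(2p'\Psi'^2+q'\Psi^2).$$
It follows that
$$D_0=-M^*B-\int\frac{\zeta^2\phi}p+\int\zeta(y)Q_y(\Psi)\,dy .$$

Identity (21) also holds for $(W,\Psi)=(M^*,\psi_0)$, since $N(\psi_0)=0$. Testing it with $g=\cos k\pi y$ gives
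$$\int gQ_y(\psi_0)\,dy=\int g(\psi_0^2)''+M^*\int V[g](\psi_0^2)'=0 .$$
For $k=1$ this uses $M^*f_1=\pi$. Hence $Q_y(\psi_0)=0$, and
$$Q_y(\Psi)=Q_y(\Psi_1,\Psi+A\psi_0).$$
We have $|1-p|+|p'|\le C\gamma(1-y)$ and $\|\Psi_1\|_{C^1}\le CX$. Both $q'$ and $q+(q-M^*)/p$ are $O(\gamma)$. Using (15),
$$|Q_y(\Psi)|\le C\gamma X\big[\Psi(y)+(1-y)(A+|\Psi'(y)|)\big]\le C\gamma X\Psi(y).$$
This proves (20).

*Step 2: the change of variables.* Put
$$Y=\delta(1+\Phi(1))(A+X)^2 .$$
By (14) and (16), $\delta R\le C$ and $\delta(1+\Phi(1))\le C$. Lemma 9 gives $A^2\le C(RB+X^2)$. With Lemma 10,
$$Y\le C(X^2+B+B\Phi(1))\le CX^2.\tag{22}$$

Let $x_1=x(1)$. Since $\theta=\sigma(x_1)\le x_1$ and $J\ge1$, we have $0\le\xi-x\le1-x_1\le\delta$ for $\xi\le1$. By (13), $0\le j'/j\le\gamma\delta$ there. Thus $\|j-1\|_{C^1[0,1]}\le C\gamma\delta$.

Next, on $[0,1]$,
$$|E-\gamma G\Phi|\le C\gamma\delta(1+\Phi(1)).\tag{23}$$
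To see this, split the integral
$$E(\xi)=\gamma\int_0^1G(x(\xi),x')\,\Phi(\xi_s(x'))\,dx'$$
at $x_1$. For $x'>x_1$ we have $0\le G\le1-x'$. Also $\Phi\le C/(1-x')$ there, by (16) and $J\ge1$. This part is $O(\gamma\delta)$. For $x'<x_1$, change variables to $\xi'=\xi_s(x')$. The kernel $G$ is Lipschitz, both its arguments move by at most $\delta$, and $\theta\le J^{-1}\le1$. This proves (23).

By Lemma 9, $\|\Psi\|_{H^2(0,1)}+\|W\Psi\|\le C(A+X)$. Therefore
$$\int W|\phi'|\le C(A+X)^2,\qquad \int W|\phi''|\le C(1+\Phi(1))(A+X)^2 .$$
Replacing $j$ by $1$ and $E$ by $\gamma G\Phi$ in $\theta^2D_1$ now gives
$$\theta^2D_1=\theta D_0+\delta\int W\phi''+O(\gamma Y).\tag{24}$$

By (10),
$$\phi''=\bar H-\zeta\phi+O(\gamma)(\Psi'^2+\phi+W\phi).$$
Also $\int\bar H=N(\Psi)+O(\gamma)(A+X)^2$. Integrating the last display gives $\int\zeta\phi=B+O(\gamma)(A+X)^2$. Integrating it against $W=M^*+\zeta$ then gives
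$$\delta\int W\phi''=\delta\Big(\int W\bar H-X^2-M^*B\Big)+O(\gamma Y).$$
Combine this with (20), (22) and (24). □

**Theorem 13.** *If $w\ge0$, $s>0$ and $\Psi$ is a positive solution of (10), then $D(w,\psi^2)\le0$.*

**Proof.** Lemmas 10–12 give
$$\theta^2D(w,\psi^2)\le-(1-C\gamma)X^2+\mathcal E,\qquad \mathcal E=I+(5+7/R-\pi^2)B .$$
By Lemma 10, $\mathcal E\le(3.3+2.67R+7/R)B$. Recall that $R>3/2$. We apply Lemma 9 in three ranges.

- If $R\le7$, then $\mathcal E\le23B\le0.92X^2$.
- If $7\le R\le12$, then $3.3+2.67R+7/R\le0.95(46-94/R)$. By convexity it suffices to check this at $R=7$ and $R=12$. So $\mathcal E\le0.95X^2$.
- If $R\ge12$, then $X^2\ge38B$. The second bound of Lemma 10 gives $\mathcal E\le18.7B+2.83X\sqrt B\le0.96X^2$.

The result follows for small $\gamma$. □

### 5.3 Invariance and the sharp threshold

**Theorem 14.** *Let $0\le\gamma\le\gamma_0$. A nonnegative trajectory that starts in $\mathcal K$ remains in $\mathcal K$.*

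**Proof.** Fix the trajectory on $[0,T]$. For large $S$, put $\Lambda_S(w)=\max_{0\le s\le S}\Lambda(w,s)$. Let
$$\mu(t)=1+\varepsilon e^{-\beta t},$$
where $0<\varepsilon\le1$ is chosen so that $\mu(0)\Lambda_S(w(0))<1$. The constant $\beta$ is chosen below.

Suppose that $\mu(t)\Lambda_S(w(t))$ first equals $1$ at $t=t_1$. Put $\tilde w=\mu(t_1)w(t_1)$. Take a maximizing pair $(s,\psi)$ with $\psi\ge0$ and $F_s(\psi)=\int\tilde w\psi^2=1$. The Euler–Lagrange equation is the boundary value problem in (10), with $W$ formed from $\tilde w$. Hence $\Psi\in H^2$ and $\Psi>0$ on $[0,\ell)$, and $\psi^2$ is admissible in (6). Moreover $s$ minimizes $F_s(\psi)$ over $[0,S]$. There are three cases.

- If $0<s<S$, then $N(\Psi)=0$ by (9). Theorem 13 gives $D(\tilde w,\psi^2)\le0$.
- If $s=0$, then $N(\Psi)\le0$. By Lemma 7, $\psi$ is a multiple of $\psi_0$. Thus $\tilde w=M^*$ and $D(\tilde w,\psi^2)=0$.
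- If $s=S$, then $N(\Psi)\ge0$. But $\int_0^1W\le\sqrt{x_1}\,\|\tilde w\|$, and $x_1=\xi_S^{-1}(1)\to0$ as $S\to\infty$. Hence $\Psi/A=\cosh\omega\xi+O(\gamma)+o(1)$ in $C^1[0,1]$, uniformly along the trajectory. This gives $N(\Psi)/A^2=-2\omega^2+O(\gamma)+o(1)<0$. So this case does not occur for large $S$.

The function $\mu(t)\int w(t)\psi^2$ is less than $1$ before $t_1$ and equals $1$ at $t_1$. Its derivative at $t_1$ is therefore nonnegative. By (6), this derivative is
$$\frac{\dot\mu}\mu+D(\tilde w,\psi^2)-(\mu-1)\int\tilde w\,V[w]\,(\psi^2)_x\le(\mu-1)\Big(-\frac\beta2+C'\Big).$$
Here $C'$ depends only on $S$ and $\max_t\|w(t)\|$. Choosing $\beta>2C'$ gives a contradiction. Thus $\Lambda_S(w(t))<1$ for all $t$ and all large $S$. □

We can now prove the main result.

**Theorem 15.** *There is an absolute constant $\gamma_0>0$ such that the following hold for $0\le\gamma\le\gamma_0$, with $M^*=\gamma+\pi^2$.*

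1. *If a nonnegative trajectory satisfies $w(\cdot,0)\le M_0$ for a constant $M_0<M^*$, then (8) holds for all $t$. The constant $M^*$ in (8) cannot be lowered.*
2. *A uniform state $M>0$ can be reached in finite time from every continuous nonnegative density, along a nonnegative trajectory, if and only if $M<M^*$.*
3. *Every continuous nonnegative density is the start of a nonnegative trajectory converging in $L^1$ to the uniform state $M>0$ if and only if $M\le M^*$. For $M>M^*$, every trajectory in part 1 satisfies*
$$\|w(t)-M\|_{L^1}>\tfrac12(M-M^*)\quad\text{for all }t .$$

**Proof.** The constant $1$ belongs to $\mathcal K$, because $F_s(\psi)\ge(\min q)\|\psi\|^2$ and $\min q>1$. By Theorems 5 and 14, every constant in $(0,M^*)$ belongs to $\mathcal K$. By monotonicity, so does every density with $0\le w_0\le M_0<M^*$.

Theorem 14 now gives $\Lambda(w(t),0)<1$. Test this with $\psi_0$. Since $F_0(\psi_0)=M^*/2$ and $2\psi_0^2=1+\cos\pi x$, we obtain (8). Theorem 5 shows that the constant is optimal.

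At $w=M$ the left side of (8) equals $M$. This proves the necessity statements in parts 2 and 3. The lower bound in part 3 follows from $0\le1+\cos\pi x\le2$. Sufficiency for $M<M^*$ is Theorem 5.

For $M=M^*$, take $M_i\uparrow M^*$. Reach $M_1$ by Theorem 5. Then pass from $M_i$ to $M_{i+1}$ by a staircase that stays positive and within $1/i$ of that segment. The resulting trajectory converges uniformly to $M^*$. □

Theorem 15 concerns all nonnegative trajectories. It therefore applies to any controller that preserves the sign of the density, whether static or dynamic, and whether it uses the full state or an observer.

## 6 Conclusion

For the Keller–Segel system with one boundary input on the cells, local control does not require weak coupling. Every uniform state outside a discrete set is locally exactly controllable. Global control with nonnegative densities does require a restriction, at least when the chemical decays slowly. In that case the uniform states that can be reached from every density are exactly those below the instability threshold. Above it, the domain of attraction of any such controller omits all densities bounded by a constant smaller than $M^*$.

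The global obstruction was proved only for $\gamma\le\gamma_0$, and $\gamma_0$ was not computed. For larger $\gamma$, Theorems 5 and 6 identify the same threshold, but they do not exclude a crossing by a large excursion. It is also open whether a sign-changing density can cross the threshold, and whether a similar invariant set exists in higher dimensions.
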